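# The Exact Price of Robustness in Large-Dimensional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust versions of regularized linear discriminant analysis (LDA) are known to lose no accuracy on clean data when the numbers of variables and samples are both large. This suggests that robustness is free in large dimensions. We show that it is not, and we compute its price. We consider two Gaussian classes whose unknown mean and covariance are drawn from the conjugate prior, so that regularized LDA is optimal on clean data. An adversary replaces a fraction $\varepsilon$ of the training samples. Among all linear classifiers, however they are trained, whose clean error exceeds that of regularized LDA by at most a premium $P$, the smallest possible increase in error under attack is $(\Gamma(P)+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$. We determine $\Gamma(P)$ exactly over an explicit range of premiums, which includes all small ones. This solves a large-dimensional form of Hampel's optimality problem. The optimal classifier applies Huber's function to the discriminant residuals and screens the samples in groups. The matching lower bound comes from one attack that works against every training rule and leaves the law of the training set unchanged. As $P\to0$, $\Gamma(P)$ grows like $\sqrt{\log(1/P)}$, so zero premium and bounded sensitivity are incompatible.**

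Index Terms: *Robust estimation, linear discriminant analysis, adversarial contamination, random matrix theory.*

## I. Introduction

Linear discriminant analysis (LDA) classifies an observation by a linear score built from estimates of the class means and of the covariance matrix. When the number of variables $N$ is comparable to the number of training samples $n$, the covariance estimate has to be regularized [2]. The error of the resulting classifier, called RLDA, is well understood through random matrix theory [3], [4].

Training sets often contain spurious or mislabeled samples. Following Anscombe [5], a robust method can be viewed as an insurance policy: one pays a premium on clean data and receives protection against outliers. In fixed dimension, the best terms for such a policy were found by Hampel [6, Ch. 2]. For a Gaussian location parameter, the most efficient M-estimator with a given sensitivity to outliers is the one based on Huber's function [7].

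Auguin, Morales-Jimenez and McKay [1] studied the premium when $N$ and $n$ grow together. Their classifier, M-RLDA, replaces the sample covariance matrix by a regularized Maronna M-estimator. They showed that it has the same asymptotic error as RLDA on clean data, and concluded that accuracy and robustness no longer conflict in this regime. The protection obtained was examined by simulation, and its analysis was left open. The question behind their work therefore remains: *how much protection can a given premium buy in large dimensions?*

Two lines of research bear on this question. The first gives exact limits for specified families of estimators. It covers M-estimators of covariance with outliers [8], robust regression [9], optimal convex losses [10], [11], and the influence of individual samples [12]. Closest in spirit is the work of Donoho and Montanari [13], who find the minimax variance within the family of Huber regression estimators when the noise is contaminated. These results do not optimize over all estimators against arbitrary outliers.

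The second line allows all estimators and arbitrary outliers, but gives rates [14]. Error bounds of order $\sqrt{N/n}+\varepsilon$ cannot resolve the premium when $N/n$ is constant. Iverson, Kamath, Mouzakis and Smith [15] recently showed that changing $\varepsilon n$ samples can move any accurate estimator of a Gaussian mean by order $\varepsilon+\sqrt{\varepsilon N/n}$, and that this is tight up to logarithms. Their result concerns known covariance, and it measures displacement rather than loss of accuracy. Rates for the tradeoff between accuracy and stability under a change of one sample are given in [16].

In this paper we find the exact tradeoff, over all ways of training a linear classifier and all ways of replacing $\varepsilon n$ samples, with unknown covariance. The optimal sensitivity is given by one scalar equation, and it diverges as the premium vanishes. The main difficulty is the lower bound, since an arbitrary training rule has no estimating equation to analyze. We construct an attack whose effect is exactly equal, in law, to a reflection of the classifier learned from the *clean* data. Its damage can then be computed for every rule. The upper bound uses the leave-one-out method of [9] and group deletion diagnostics [17]. The idea of searching for a subsample whose small subsets all look typical is standard in robust statistics [14], and our use of it is close to that in robust mean testing [18].

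The result is to first order in $\sqrt\varepsilon$. It assumes the conjugate prior, equal class probabilities and a known midpoint between the classes. The classifier attaining the exact constant uses an exhaustive search, although the order $\sqrt\varepsilon$ is attainable in polynomial time.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. The matrix $Y_S$ consists of the columns of $Y$ indexed by $S$. The variable $\xi$ is standard normal, with density $\phi$ and distribution function $\Phi$. Huber's function is $\psi_k(r)=\max\{-k,\min\{r,k\}\}$. As $N,n\to\infty$, "w.h.p." means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability.

## II. Linear Discriminant Analysis with Contaminated Training Data

### A. Model

Consider two equally likely classes with distributions $\mathcal N(\mu,C)$ and $\mathcal N(-\mu,C)$ on $\mathbb R^N$. After changing the sign of the samples from the second class, the training set is a matrix $Y=[y_1,\dots,y_n]$ whose columns are independent $\mathcal N(\mu,C)$ vectors given $\theta=(\mu,C)$. A vector $z$ classifies a new observation by the sign of its inner product with $z$. Its error is

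$$\mathcal E(z)=\Phi\left(-\frac{z^T\mu}{\sqrt{z^TCz}}\right),\qquad \mathcal E(0)=\tfrac12 .$$

For $S\subset[n]$, define

$$b_S=\frac1n\sum_{j\in S}y_j,\qquad M_S=\lambda I+\frac1nY_SY_S^T,$$

where $\lambda>0$ is fixed. We omit the subscript when $S=[n]$. RLDA uses the vector $(\lambda I+\hat R)^{-1}b$, where $\hat R=YY^T/n-bb^T$ is the sample covariance matrix. This vector is a positive multiple of $M^{-1}b$.

**Assumption 1.** $N/n\to c\in(0,\infty)$.

A premium is meaningful only relative to a classifier that cannot be improved on clean data. We therefore use the prior under which RLDA is optimal.

**Assumption 2.** $C^{-1}$ is Wishart with scale matrix $(n\lambda)^{-1}I$ and $\nu_N$ degrees of freedom, where $\nu_N/n\to\nu\in(c,\infty)$. Given $C$, we have $\mu\sim\mathcal N(0,s^2C/N)$, where $s>0$ is fixed.

The spectrum of $C$ then stays in a compact subset of $(0,\infty)$ and has a nondegenerate limit, and $\mu^TC^{-1}\mu\to s^2$. Thus the growth conditions of [1] hold. We write

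$$\ell=1+\nu-c,\qquad \varrho=\frac{s^2}{s^2+c},\qquad m_\infty=\left(\frac{\ell}{1+\nu}\cdot\frac{s^4}{s^2+c}\right)^{1/2}.$$

### B. Classification error on clean data

A *rule* is a sequence of measurable maps $Y\mapsto z(Y)\in\mathbb R^N$. It may use an independent random seed and the constants of the model. No smoothness, equivariance or computability is required.

By conjugacy, the posterior means of $\mu$ and $C$ are

$$\bar\mu=\varrho_Nb,\qquad \bar C=\frac{M-\varrho_Nbb^T}{\ell_N},\tag{1}$$

where $\varrho_N=n/(n+N/s^2)\to\varrho$ and $\ell_N=(n+\nu_N-N-1)/n\to\ell$. Put $m(z)=z^T\bar\mu/\sqrt{z^T\bar Cz}$. Angles between classifiers will be measured in the inner product $z^T\bar Cz'$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For every rule $z$ that is nonzero w.h.p.,*

$$\mathcal E(z)=\Phi(-m(z))+o_P(1),\qquad m(z)=m_\infty\cos\angle(z,M^{-1}b)+o_P(1).$$

This is a large-dimensional form of a classical fact of Bayesian discrimination [19], and it is proved in Section V-A. It shows that RLDA has limiting error $\Phi(-m_\infty)$ and that no rule does better.

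### C. Premium and sensitivity to outliers

An *$\varepsilon$-attack* is a possibly randomized map from $(Y,\theta)$ to a matrix $Y'$ that differs from $Y$ in at most $\varepsilon n$ columns. This includes mislabeling, which changes the sign of a column.

**Definition.** A rule $z$ has *premium at most $P$* if $\mathcal E(z(Y))\le\Phi(-m_\infty)+P+o_P(1)$. Its *damage* at level $\varepsilon$ is

$$\limsup_{N\to\infty}\ \sup_{\varepsilon\text{-attacks}}\ \mathbb E\big[\mathcal E(z(Y'))-\mathcal E(z(Y))\big].$$

We denote by $\mathcal D(\varepsilon,P)$ the infimum of the damage over all rules with premium at most $P$. The rule may depend on $\varepsilon$.

The limit of $\mathcal D(\varepsilon,P)/\sqrt\varepsilon$ as $\varepsilon\to0$ plays the role of Hampel's optimal gross-error sensitivity. Our goal is to compute it.

## III. Optimal Robust LDA Using Huber's Function

The vector $M^{-1}b$ is the ridge regression of the constant $1$ on the samples. We make this regression robust by setting

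$$w_S=\arg\min_{z}\ \frac1n\sum_{j\in S}H_k(1-y_j^Tz)+\frac\lambda2\|z\|^2,\qquad H_k(r)=\int_0^r\psi_k ,\tag{2}$$

and we write $w=w_{[n]}$. Clipping the residuals does not stop a group of outliers from acting in concert. We therefore also screen the samples in groups.

The tuning constants are conveniently indexed by a standardized threshold $t>t_0:=\sqrt{\nu(\nu-c)/(s^2+c)}$. Put

$$X=\psi_t(\beta+\xi),\qquad q=\mathbb P(|\beta+\xi|\le t),$$

where $\beta>0$ solves

$$(\nu+q)^2=s^2(\mathbb EX)^2+c\,(\nu+\mathbb EX^2).\tag{3}$$

As $\beta$ increases on $[0,\infty)$, the left side strictly decreases and the right side increases. At $\beta=0$ the left side is larger, because $\mathbb EX^2\le\mathbb E[\xi X]=q$ and $\nu>c$. In the limit $\beta\to\infty$ it is smaller exactly when $t>t_0$. Hence (3) has a positive solution if and only if $t>t_0$, and this solution is unique and continuous in $t$. Define

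$$m_t=\frac{s^2\,\mathbb EX}{\nu+q},\qquad \sigma_t=\frac1{\beta+m_t},\qquad d_t=\frac c{\nu+q-c},\qquad k_t=\frac{t\sigma_t}{1+d_t}.\tag{4}$$

The proposed classifier, which we call H-RLDA, is described in Algorithm 1.

> **Algorithm 1** H-RLDA with parameters $t$, $\varepsilon$ and tolerance $\gamma\in(0,1)$
>
> 1) Use $k=k_t$ in (2). Compute all quantities from the observed training set.
> 2) Call $B\subset[n]$ *admissible* if, for every $A\subset B$ with $|A|\le\varepsilon n$, the set $S=B\setminus A$ and the vector $\Delta=w_B-w_S$ satisfy
> $$\frac1n\sum_{j\in A}|y_j^T\Delta|\le(k_td_t+\gamma)\varepsilon,\qquad |b_S^T\Delta|+|w_S^TM_S\Delta|\le\gamma\sqrt\varepsilon.\tag{5}$$
> 3) Return $w_B$ for an admissible set $B$ of largest size, breaking ties in a fixed order.

### A. Asymptotic performance of H-RLDA

Assumptions 1 and 2 are in force from now on. We first describe the fit (2) on clean data. Let $r_j=1-y_j^Tw$ be its residuals.

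**Lemma 1.** *[Asymptotic behavior of $w$] Let $t>t_0$ and $k=k_t$. Then, in probability, $w^T\mu\to\sigma_tm_t$ and $w^TCw\to\sigma_t^2$. The empirical law of the numbers $r_j+d_t\psi_k(r_j)$ converges, together with its second moment, to the law of $\sigma_t(\beta+\xi)$.*

The proof is in Section V-C. The premium and the sensitivity of H-RLDA will be

$$P_t=\Phi(-m_t)-\Phi(-m_\infty),\qquad \Gamma_t=\frac{c\,t\,\phi(m_t)}{\nu+q}\sqrt{\varrho+\frac{m_t^2}{\ell}}.\tag{6}$$

**Proposition 2.** *Fix $t>t_0$. There is a constant $K$ such that, for every $\gamma\in(0,1)$ and every small enough $\varepsilon$, the following holds w.h.p. On the clean data, H-RLDA returns $w$. On every $Y'$ differing from $Y$ in at most $\varepsilon n$ columns, it returns a vector with error at most $\mathcal E(w)+(\Gamma_t+K\gamma)\sqrt\varepsilon$.*

The proof is in Section V-D.

### B. Optimality among all rules

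The next result gives the damage that one particular attack inflicts on an arbitrary rule. Define

$$\Lambda_t=\frac{(\nu+q)(\nu+q-c)}{c\,t\,\mathbb E(|\beta+\xi|-t)_+},$$

$$F_t(x,y)=\frac{\phi(m_ty)}{\phi(m_t)}\cdot\frac{\varrho+m_t^2xy/\ell}{\varrho+m_t^2/\ell}\cdot\big(y+\Lambda_t(y-x)\big).\tag{7}$$

**Proposition 3.** *Fix $t>t_0$ and $\gamma>0$, and let $k=k_t$. For every small enough $\varepsilon$ there is an $\varepsilon$-attack with the following properties.*

*(a) $Y'$ has exactly the same law as $Y$, both laws being averaged over the prior.*

*(b) Let $z$ be any rule that is nonzero w.h.p., and put $x=\cos\angle(z(Y),w)$ and $y=m(z(Y))/m_t$. Then*

$$\limsup_{N\to\infty}\left|\frac{\mathbb E[\mathcal E(z(Y'))-\mathcal E(z(Y))]}{\sqrt\varepsilon}-\Gamma_t\,\mathbb EF_t(x,y)\right|\le\gamma .$$

The proof is in Section V-E. We can now state the main result.

**Theorem 1** (Exact tradeoff between premium and protection)**.** *Let Assumptions 1 and 2 hold, and let $t>t_0$ satisfy*

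$$\frac1{\Lambda_t}+2\left(1-\frac{m_t^2}{m_\infty^2}\right)\le\frac1{\max\{1,m_\infty^2\}}.\tag{8}$$

*Then*

$$\lim_{\varepsilon\to0}\frac{\mathcal D(\varepsilon,P_t)}{\sqrt\varepsilon}=\Gamma_t .$$

*Condition (8) holds for all large $t$, and the corresponding premiums $P_t$ cover an interval $(0,P^*]$.*

*Proof.* By Lemma 1 and Proposition 2, H-RLDA has premium $P_t$ and damage at most $(\Gamma_t+K\gamma)\sqrt\varepsilon$. Since $\gamma$ is arbitrary, this gives the upper bound.

For the lower bound, let $z$ have premium at most $P_t$. Let $\vartheta$ be the limiting angle between $w$ and $M^{-1}b$, so that $\cos\vartheta=m_t/m_\infty$. By Proposition 1, the angle $\vartheta'$ between $z$ and $M^{-1}b$ is at most $\vartheta+o_P(1)$. By the triangle inequality for angles, $(x,y)$ is within $o_P(1)$ of the compact set described by

$$0\le\vartheta'\le\vartheta,\qquad y=\frac{\cos\vartheta'}{\cos\vartheta},\qquad \cos(\vartheta+\vartheta')\le x\le1 .$$

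The function $F_t$ is continuous, and it is bounded for $|x|\le1$. By Proposition 3, it suffices to show that $F_t\ge1$ on this set.

Condition (8) gives $\vartheta<\pi/4$, so $x>0$. The number $u=y-x$ satisfies

$$0\le u\le\tan\vartheta\,\sin(\vartheta+\vartheta')\le2\sin^2\vartheta=2(1-m_t^2/m_\infty^2).$$

Put $\bar m=\max\{1,m_\infty^2\}$, so that $\bar mu<1$. Since $1\le y\le m_\infty/m_t$, the first factor in (7) is at least $1-m_t^2(y^2-1)/2\ge1-\bar m(y-1)$. The second is at least $x\ge1-\bar m(1-x)$. The third is at least $1+\Lambda_tu$. All three bounds are positive, and (8) yields

$$F_t\ge(1-\bar mu)(1+\Lambda_tu)=1+\bar m\Lambda_tu\left(\frac1{\bar m}-\frac1{\Lambda_t}-u\right)\ge1.\tag{9}$$

It remains to study large $t$. Rearranging (3) and using $\mathbb E[\xi X]=q$ gives

$$\frac{s^2+c}{s^4}\,(m_\infty^2-m_t^2)=\frac c{(\nu+q)^2}\left(\operatorname{Var}(\xi-X)-\frac{(1-q)^2}{1+\nu}\right).\tag{10}$$

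The right side is positive, since $\operatorname{Var}(\xi-X)\ge(1-q)^2$ by the Cauchy–Schwarz inequality. By (3), $\mathbb EX\le(1+\nu)/s$, so $\beta$ stays bounded as $t\to\infty$. Each of $1-q$, $\operatorname{Var}(\xi-X)$ and $\mathbb E(|\beta+\xi|-t)_+$ is then $e^{-(1+o(1))t^2/2}$. Consequently

$$m_t\to m_\infty,\qquad\Lambda_t\to\infty,\qquad\log(1/P_t)\sim t^2/2.\tag{11}$$

Since $P_t$ is positive and continuous in $t$, the last assertion follows. □

**Remark 1.** *If (8) is strict, then (9) gives $F_t\ge1+c_0(1-x)$ for some $c_0>0$. Any rule that nearly attains the optimum must therefore nearly agree in direction with $w$ on clean data. In this sense Huber's function is the only optimal choice.*

### C. Choice of the premium

*1) Vanishing premium:* For $0<P\le P^*$, let $\Gamma(P)$ be the limit in Theorem 1. From (6), (11) and the inequality $\mathcal D(\varepsilon,0)\ge\mathcal D(\varepsilon,P)$, we obtain the following.

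**Corollary 1.** *As $P\to0$,*

$$\Gamma(P)\sim\frac{c\,\phi(m_\infty)}{1+\nu}\sqrt{\varrho+\frac{m_\infty^2}\ell}\ \sqrt{2\log\frac1P}.$$

*In particular, $\mathcal D(\varepsilon,0)/\sqrt\varepsilon\to\infty$ as $\varepsilon\to0$.*

Thus every rule that matches RLDA on clean data has infinite sensitivity. On the other hand, the premium needed for a sensitivity $\Gamma$ is exponentially small in $\Gamma^2$.

The last statement of the corollary also holds for rules with an intercept $z_0$. Normalize $z^T\bar Cz=1$. By Lemma 2 below, the error is $\frac12[\Phi(-m(z)-z_0)+\Phi(-m(z)+z_0)]+o_P(1)$, so zero premium forces $z_0\to0$. By Proposition 3(a), the intercept vanishes under the attack as well. The statement therefore applies to M-RLDA, which has zero premium when its regularization is matched to $\lambda$ [1, Theorem 1].

*2) Example:* Let $c=1/2$, $\nu=1$ and $s^2=2$, so that RLDA has error about $13.7\%$. For $t=1$, equation (3) gives $\beta\approx1.26$ and $q\approx0.38$. The clean error is about $14.8\%$, and $\Gamma_t\approx0.10$. The two sides of (8) are about $0.41$ and $0.83$. The theorem thus applies even though more than half of the residuals are clipped.

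*3) Computation:* A standard spectral filter [14] gives the order $\sqrt\varepsilon$ in polynomial time, at the same premium. Suppose that $YY^T/n\preceq\Theta I$ for a known constant $\Theta$. Choose weights $u\in[0,1]^n$ maximizing $\sum_ju_j$ subject to $\frac1n\sum_ju_jy_j'y_j'^T\preceq\Theta I$, and minimize (2) with these weights.

On clean data all weights equal one. Under attack, the indicator of the untouched samples is feasible, so $\sum_j(1-u_j)\le\varepsilon n$. The gradient of the new objective at $w$ then has norm at most $k\sqrt{2\Theta\varepsilon}+k\sqrt{\Theta\varepsilon}$, the two terms coming from the removed and the inserted weight. By strong convexity, the output is within $3k\sqrt{\Theta\varepsilon}/\lambda$ of $w$. This bound does not use the prior.

## IV. Conclusions

We have determined how much protection a given premium buys in large-dimensional LDA. The tradeoff between accuracy and robustness persists in this regime, on the scale $\sqrt\varepsilon$. It is described exactly by the curve $(P_t,\Gamma_t)$ and is attained by applying Huber's function to the discriminant residuals.

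Outside the range (8), the upper bound $\Gamma_t$ still holds, but we have not shown that it is optimal. Other open questions are whether the exact constant can be reached in polynomial time, and whether nonlinear decision boundaries can improve on it.

## V. Appendix

The letter $K$ denotes a constant that may change from line to line. It depends only on $c,\nu,\lambda,s$ and the threshold. By standard bounds on the extreme eigenvalues of Wishart matrices [20], w.h.p.

$$\|C\|,\ \|C^{-1}\|,\ \|\mu\|,\ n^{-1/2}\|Y\|\le K.$$

We work on this event. The eigenvalues of $\bar C$ and of every $M_S$ then lie in $[1/K,K]$.

For fixed $\eta\in(0,1/4)$, put $\omega=\sqrt{\eta\log(1/\eta)}$. There are at most $e^{2\omega^2n}$ subsets of $[n]$ of size at most $\eta n$.

### A. The posterior law and proof of Proposition 1

Call a random object *observable* if it is a function of $Y$ and of auxiliary randomness independent of $(Y,\theta)$. Define

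$$e(z)=\mu-\bar\mu-(C-\bar C)z .$$

**Lemma 2.** *Let $z,z'$ be observable vectors and $Q$ an observable symmetric matrix, all of bounded norm.*

*(a) The quantities $z^T(\mu-\bar\mu)$, $z'^T(C-\bar C)z$ and $\frac1n\operatorname{Tr}[Q(C-\bar C)]$ are $o_P(1)$.*

*(b) $e(z)^TQe(z')=(\varrho+z^T\bar Cz'/\ell)\,\frac1n\operatorname{Tr}[\bar CQ]+o_P(1)$.*

*(c) Consider an observable family of at most $e^{2\omega^2n}$ vectors $a_i$ and symmetric matrices $Q_i$. W.h.p., for all $i$, we have $|e(z)^Ta_i|\le K\omega\|a_i\|$, and (b) holds for $Q=Q_i$ and $z'=z$ with error at most $K\omega\|Q_i\|$.*

*Proof.* Put $C^\circ=\bar C^{-1/2}C\bar C^{-1/2}$ and $\mu^\circ=\bar C^{-1/2}(\mu-\bar\mu)$. Given $Y$, the matrix $C^\circ$ is inverse Wishart with $n+\nu_N$ degrees of freedom and mean $I$, and $\mu^\circ$ is conditionally $\mathcal N(0,\varrho_NC^\circ/n)$. The pair $(\mu^\circ,C^\circ)$ is therefore orthogonally invariant and independent of all observable objects. The Marchenko–Pastur law gives

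$$\tfrac1N\operatorname{Tr}C^\circ\to1,\qquad\tfrac1N\operatorname{Tr}(C^\circ-I)^2\to c/\ell,\qquad\|\mu^\circ\|^2\to c\varrho .$$

Fix a bounded vector $a$. By invariance, quadratic forms in $a$ concentrate around the corresponding normalized traces. Hence $\mu^\circ-(C^\circ-I)a$ has squared norm $c(\varrho+\|a\|^2/\ell)+o_P(1)$, and its component along $a$ is $o_P(1)$. The direction of its component orthogonal to $a$ is uniform.

Now take $a=\bar C^{1/2}z$, so that this vector is $\bar C^{-1/2}e(z)$. A 1-Lipschitz function on the unit sphere deviates from its mean by more than $\delta$ with probability at most $2e^{-N\delta^2/K}$ [21, Ch. 5]. Applied to linear and quadratic forms, this gives the first two claims of (a), claim (b) for $z'=z$, and, by a union bound, claim (c). The general case of (b) follows from $e(z)+e(z')=2e((z+z')/2)$. The trace in (a) is handled by expanding it in an eigenbasis of $\bar C^{1/2}Q\bar C^{1/2}$. □

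*Proof of Proposition 1.* The first formula follows from Lemma 2(a) applied to $z/\|z\|$. By (1), $\bar C^{-1}\bar\mu$ is a positive multiple of $M^{-1}b$. Thus $m(z)=\|a\|\cos\angle(z,M^{-1}b)$ with $a=\bar C^{-1/2}\bar\mu$. Finally,

$$\mu^TC^{-1}\mu=(a+\mu^\circ)^T(C^\circ)^{-1}(a+\mu^\circ)=\frac{1+\nu}\ell\|a\|^2+c\varrho+o_P(1).$$

The left side tends to $s^2$, so $\|a\|\to m_\infty$. □

### B. Effect of a group of samples

Fix $k>0$. Comparing with $z=0$ in (2) gives $\|w_S\|\le\lambda^{-1/2}$. The gradient of the full objective is $K$-Lipschitz and equals $-\min\{1,k\}b$ at zero. Since $\|b\|^2\ge\operatorname{Tr}C/n+o_P(1)$, we also have $\|w\|\ge\min\{1,k\}/K$ w.h.p., for all $k$ simultaneously.

For $u\in[0,1]^n$, define

$$Q(u)=\Big(\lambda I+\frac1n\sum_ju_jy_jy_j^T\Big)^{-1}.$$

Let $u^S_j=\mathbf 1\{j\in S,\ |1-y_j^Tw_S|\le k\}$ and $d_N=\frac1n\operatorname{Tr}[CQ(u^{[n]})]$. Changing $\eta n$ weights changes $Q(u)$ by a bounded matrix of rank at most $\eta n$. It therefore changes $\frac1n\operatorname{Tr}[CQ(u)]$ by at most $K\eta$.

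Let $S$ index clean samples, and let $A$ be a disjoint set indexing arbitrary samples. Subtracting the first-order conditions for $w_{S\cup A}$ and $w_S$ gives

$$w_{S\cup A}-w_S=\frac1nQ(u)Y_A\psi_A,\qquad\psi_A=\big(\psi_k(1-y_j^Tw_{S\cup A})\big)_{j\in A}.\tag{12}$$

Here $u$ is supported in $S$, and $u_j$ is the divided difference of $\psi_k$ between the two residuals of sample $j$. If the residuals coincide, we take $u_j=u_j^S$. In particular,

$$\|w-w_S\|\le K\sqrt{|S^c|/n}.\tag{13}$$

Call $j$ a *crossing* of a vector $z$ if the closed interval between $r_j$ and $1-y_j^Tz$ contains $k$ or $-k$. Let $\kappa(\delta)$ be the fraction of indices with $\big||r_j|-k\big|\le\delta$. By Markov's inequality,

$$\#\{\text{crossings of }z\}\le n\big(\kappa(\delta)+K\|z-w\|^2/\delta^2\big).\tag{14}$$

If $j\in S$ is a crossing of neither $w_S$ nor $w_{S\cup A}$, then $u_j=u_j^S=u_j^{[n]}$ in (12).

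**Lemma 3.** *Fix $\eta\in(0,1/4)$ and $\delta>0$. There is $\eta_1>0$ such that the following hold w.h.p. for the clean data.*

*(a) Let $|S^c|\le\eta n$, and let $u$ be supported in $S$ and differ from $u^S$ in at most $\eta n$ entries. For all such $S$ and $u$,*

$$\Big\|\tfrac1nY_{S^c}^TQ(u)Y_{S^c}-\tfrac1n\operatorname{Tr}[CQ(u)]\,I\Big\|\le K\omega,$$

*and $\|Y_{S^c}^Ta\|\le K\omega\sqrt n$ for $a\in\{w_S,\ Q(u)b_S,\ Q(u)M_Sw_S\}$.*

*(b) If $\kappa(\delta)\le\eta/4$, then for all $S$ with $|S^c|\le\eta_1n$ and all $A\subset S^c$, the vector $\Delta=w_{S\cup A}-w_S$ satisfies*

$$\|Y_A^T\Delta-d_N\psi_A\|\le K\omega\sqrt{|A|},\qquad|b_S^T\Delta|+|w_S^TM_S\Delta|\le K\omega\sqrt{|A|/n}.$$

*Proof.* Fix $S$ and a set $J\subset S$ with $|J|\le\eta n$. Condition on $(\theta,Y_S)$ and put $Q_0=Q(u^S)$. We have $Y_{S^c}=\mu\mathbf 1^T+C^{1/2}Z$, where $Z$ has independent standard normal entries and $\|\mu\mathbf 1^T\|\le K\sqrt{\eta n}$. The matrix

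$$G=[\,w_S,\ Q_0\mu,\ Q_0b_S,\ Q_0M_Sw_S,\ n^{-1/2}Q_0Y_J\,]$$

is fixed, has bounded norm, and has at most $\eta n+4$ columns. We apply the norm bound for Gaussian matrices, and the Hanson–Wright inequality on a net of the unit sphere of $\mathbb R^{|S^c|}$ [21, Ch. 4 and 6]. For $K$ large enough, they give

$$\|Y_{S^c}^TG\|\le K\omega\sqrt n,\qquad\Big\|\tfrac1nY_{S^c}^TQ_0Y_{S^c}-\tfrac1n\operatorname{Tr}[CQ_0]\,I\Big\|\le K\omega,$$

except with probability $Ke^{-5\omega^2n}$. These bounds therefore hold w.h.p. for all pairs $(S,J)$.

If $u$ differs from $u^S$ only on $J$, then $Q(u)-Q_0=\frac1nQ_0Y_JEY_J^TQ(u)$ for a diagonal matrix $E$ with $\|E\|\le1$. Hence $\|Y_{S^c}^T(Q(u)-Q_0)\|\le K\omega\sqrt n$, which proves (a).

For (b), take $\eta_1$ small. By (13) and (14), the weights in (12) differ from each of $u^S$ and $u^{[n]}$ in at most $\eta n$ entries. Now apply (a) to (12), using $\|\psi_A\|\le k\sqrt{|A|}$. □

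### C. Proof of Lemma 1

We also prove that $d_N\to d_t$. For now let $k>0$ be arbitrary. Put $\alpha_N=w^T\mu$ and $\sigma_N^2=w^TCw$. Let $w_{-j}$ be the fit without sample $j$, and let $R_j=1-y_j^Tw_{-j}$.

*1) Few residuals are close to $\pm k$.* Fix $j$. Let $W(a)$ minimize the objective defining $w_{-j}$ minus the linear term $a^Tz/n$. The map $W$ is $(\lambda n)^{-1}$-Lipschitz, with $W(0)=w_{-j}$ and $W(\psi_k(r_j)y_j)=w$. Set $G(a)=a^T(W(ka)-W(0))$. If $|r_j-k|\le\delta$, then

$$|R_j-G(y_j)-k|\le K\delta .$$

On the ball of radius $K\sqrt n$, the function $G$ is $Kn^{-1/2}$-Lipschitz. Condition on $\theta$ and the other samples. Gaussian concentration shows that $G(y_j)$ is within $o_P(1)$ of a constant, whereas $R_j$ is Gaussian with variance at least $1/K$. The event above thus has probability at most $K\delta+o(1)$. The same argument applies at $-k$, so $\limsup\mathbb E\kappa(\delta)\le K\delta$.

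Apply Lemma 3 with $S^c=\{j\}$, and let $\delta\to0$ and then $\eta\to0$. Parts (b) and (a), respectively, give

$$\max_j|R_j-r_j-d_N\psi_k(r_j)|=o_P(1),\qquad\max_{j:|r_j|>k}\Big|\tfrac1ny_j^TQ(u^{[n]})y_j-d_N\Big|=o_P(1).\tag{15}$$

*2) The empirical law.* Let $w_{-ij}$ omit two samples. Given $\theta$, the vector $w_{-i}-w_{-ij}$ is independent of $y_i$ and has norm $O_P(n^{-1/2})$. Hence $(R_i,R_j)$ is within $o_P(1)$ of $(1-y_i^Tw_{-ij},\,1-y_j^Tw_{-ij})$. Given $\theta$ and $w_{-ij}$, these are independent Gaussian variables, with mean $1-\alpha_N+o_P(1)$ and variance $\sigma_N^2+o_P(1)$. A second-moment calculation then shows that, for bounded Lipschitz $f$,

$$\frac1n\sum_jf(R_j)-\mathbb E_\xi f(1-\alpha_N+\sigma_N\xi)=o_P(1).\tag{16}$$

The conditional fourth moments of the $R_j$ are bounded, so (16) extends to continuous $f$ of at most quadratic growth.

*3) The limiting equations.* Let $(\alpha,\sigma,d)$ be a subsequential limit in law of $(\alpha_N,\sigma_N,d_N)$. Put

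$$m=\frac\alpha\sigma,\qquad\beta=\frac{1-\alpha}\sigma,\qquad t=\frac{k(1+d)}\sigma,\qquad h=\frac d{1+d},$$

and define $X$ and $q$ from $(t,\beta)$ as before. By (15) and (16), the pairs $(y_j^Tw,\psi_k(r_j))$ have limiting empirical law

$$\big(\sigma(m-\xi+hX),\ \sigma(1-h)X\big),\tag{17}$$

and the fraction of indices with $|r_j|\le k$ tends to $q$. We now use (1) and Lemma 2(a) three times.

First, $\operatorname{Tr}[MQ(u^{[n]})]=N+\frac1n\sum_{|r_j|>k}y_j^TQ(u^{[n]})y_j$. Dividing by $n$ and using (15) gives $\ell d=c+(1-q)d$, that is,

$$d=\frac c{\nu+q-c},\qquad h=\frac c{\nu+q}.\tag{18}$$

Second, $\alpha_N=\varrho\,b^Tw+o_P(1)$. This gives $m=\varrho(m+h\,\mathbb EX)$, or $m=s^2\mathbb EX/(\nu+q)$.

Third, $\ell\sigma_N^2=w^TMw-\alpha_N^2/\varrho+o_P(1)$. By the first-order condition, $w^TMw=\frac1n\sum_jy_j^Tw\,(y_j^Tw+\psi_k(r_j))$. Therefore

$$\ell=\mathbb E[(m-\xi+hX)(m-\xi+X)]-\frac{m^2}\varrho=1+m\,\mathbb EX-(1+h)q+h\,\mathbb EX^2 .$$

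Substituting the values of $m$ and $h$ gives (3).

If $\beta\le0$, then $m\le0$, which contradicts $\beta+m=1/\sigma$. Hence $\beta>0$ and $t>t_0$, and we have $(m,\sigma,d,k)=(m_t,\sigma_t,d_t,k_t)$.

*4) Uniqueness.* It remains to show that $t\mapsto k_t$ is injective. By strong convexity, $w$ is Lipschitz in $k$ with constant $\|Y\|/(\lambda\sqrt n)$. The processes $k\mapsto(\alpha_N,\sigma_N)$ are therefore tight for locally uniform convergence on $(0,\infty)$. Choose a sample path of a subsequential limit that satisfies the equations above at every rational $k$.

The equation $t\sigma=k(1+c/(\nu+q-c))$ determines $t$ continuously from $(k,\alpha,\sigma)$, because its left side increases with $t$ and its right side decreases. By continuity, all the equations hold at every $k$ along the path. We obtain a continuous map $t(\cdot):(0,\infty)\to(t_0,\infty)$ with $k_{t(k)}=k$.

This map is injective, hence monotone. Since $k_t$ is positive and continuous, $t(k)$ leaves every compact subset of $(t_0,\infty)$ as $k\to0$ or $k\to\infty$. Thus $t(\cdot)$ is onto, and $t\mapsto k_t$ is its inverse. All subsequential limits therefore coincide, and the lemma follows from (15) and (16). □

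From now on $t$ is fixed, and we write $k,d,\sigma$ for $k_t,d_t,\sigma_t$. We have $kd/\sigma=ht$, with $h$ as in (18). Lemma 1 gives $\kappa(\delta)\le K\delta+o_P(1)$, so the hypothesis of Lemma 3(b) holds w.h.p. once $\delta$ is small.

### D. Proof of Proposition 2

Choose $\eta$ so that $K\omega\le\gamma/2$ in Lemma 3, then $\delta$ so that $\kappa(\delta)\le\eta/4$ w.h.p., and finally $\varepsilon$ small. By Lemma 3(b) and the Cauchy–Schwarz inequality, every set of at least $(1-\varepsilon)n$ clean samples is admissible. In particular, the output on clean data is $w$.

Now let the input be $Y'$. Let $B$ be the selected set and $w'$ the output. The untouched samples form an admissible set, so $|B|\ge(1-\varepsilon)n$. Split $B$ into its untouched part $S$ and its replaced part $A$. Then $|A|\le\varepsilon n$ and $|S^c|\le2\varepsilon n$.

By (12), $\Delta=w'-w_S$ equals $Q(u)v$ with $v=\frac1nY_A'\psi_A$. The first test in (5) gives

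$$\lambda\|\Delta\|^2\le v^TQ(u)v=v^T\Delta\le k(kd+\gamma)\varepsilon.\tag{19}$$

Together with (13), this shows that $\|w'-w\|\le K\sqrt\varepsilon$. Taylor's formula and Lemma 1 give

$$\mathcal E(w')-\mathcal E(w)\le\frac{\phi(m_t)}\sigma\,|(\bar g+e)^T(w'-w)|+K\varepsilon,\tag{20}$$

where $\bar g=\bar\mu-(m_t/\sigma)\bar Cw$ and $e=e(m_tw/\sigma)$.

By (1), $\bar g$ is a combination of $b$ and $Mw$ with bounded coefficients. By (13) and Lemma 3(a), these two vectors are within $K\omega$ of $b_S$ and $M_Sw_S$. Apply the second test in (5) to $\Delta$, and Lemma 3(b) to $w-w_S$. This gives $|\bar g^T(w'-w)|\le K\gamma\sqrt\varepsilon$. Lemma 2(c), applied to the family of all vectors $w-w_S$, gives $|e^T(w-w_S)|\le K\gamma\sqrt\varepsilon$.

It remains to bound $e^T\Delta$. By (14), $u$ agrees with $u^{[n]}$ outside a set $J$ of size at most $\eta n$. Hence $Q(u)\preceq Q(u^{[n]}\mathbf 1_{J^c})$. The matrices on the right form an observable family indexed by $J$, so Lemma 2 gives

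$$e^TQ(u)e\le(\varrho+m_t^2/\ell)\,d+K\gamma .$$

By (19) and the Cauchy–Schwarz inequality,

$$|e^T\Delta|\le\sqrt{e^TQ(u)e}\,\sqrt{v^TQ(u)v}\le\Big(kd\sqrt{\varrho+m_t^2/\ell}+K\gamma\Big)\sqrt\varepsilon .$$

Substituting these bounds into (20) proves the claim. All the events used depend only on $(Y,\theta)$, so the bound is simultaneous over $Y'$. □

### E. Proof of Proposition 3

Let $\operatorname{soft}(r)=r-\psi_{t\sigma}(r)$ and $\tau=\operatorname{soft}(\sigma(\beta+\xi))$. Then

$$\mathbb E[\xi\tau]=\sigma(1-q),\qquad\tau X=t|\tau|.\tag{21}$$

The empirical counterpart of $\tau$ is $\tau_j=r_j-\psi_k(r_j)=\operatorname{soft}(r_j+d\psi_k(r_j))$. The first-order condition for $w$ can be written as

$$\frac1n\sum_j\tau_jy_j=b-Mw.\tag{22}$$

*1) The attack.* Fix a large integer $L$, and take $\varepsilon$ small in terms of $L$. Divide $[n]$ into $L$ blocks of nearly equal size, and choose a block $B$ uniformly at random. Set

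$$\tilde w=w_{B^c},\qquad\tilde\tau_j=\psi_L\big(\operatorname{soft}(1-y_j^T\tilde w)\big)\quad(j\in B).$$

Form $A$ by including each $j\in B$ independently with probability

$$p_j=(1-L^{-1/4})\,\varepsilon L\,|\tilde\tau_j|/\mathbb E|\tau|,$$

and let $S=A^c$.

Equip $\mathbb R^N$ with the inner product $\langle a,a'\rangle=a^TM_S^{-1}a'$ and its norm $|\cdot|$. Let $\Pi$ be the orthogonal projection, for this inner product, onto the complement of $V=\operatorname{span}\{b_S,M_S\tilde w\}$. Define

$$v=\frac1n\sum_{j\in A}\operatorname{sign}(\tilde\tau_j)y_j,\qquad g=\mu-\frac{m_t}\sigma C\tilde w,\qquad\hat v=\frac{\Pi v}{|\Pi v|},\qquad\hat g=\frac{\Pi g}{|\Pi g|}.$$

With $\zeta=\hat v+\hat g$, let

$$T=I-2\,\zeta\zeta^TM_S^{-1}/|\zeta|^2 .$$

This reflection fixes $V$ and sends $\hat v$ to $-\hat g$. The attack replaces $Y_A$ by $TY_A$. If $|A|>\varepsilon n$ or a denominator vanishes, we take $T=I$.

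*2) An exact identity.* Condition on $B$, $A$ and $Y_S$, which determine $\tilde w$. Let $\mathcal G$ be the compact group of isometries of $\langle\cdot,\cdot\rangle$ that fix $V$ pointwise. Each $U\in\mathcal G$ satisfies

$$Ub_S=b_S,\qquad UM_SU^T=M_S,\qquad U^T\tilde w=\tilde w .$$

Let $U$ act on $Z=(Y_A,\theta)$ by $Y_A\mapsto UY_A$ and $U\theta=(U\mu,UCU^T)$.

For a fixed set $S$, the law of $\theta$ given $Y_S$ is normal–inverse-Wishart. Its center is a multiple of $b_S$, and its scale matrix is a combination of $M_S$ and $b_Sb_S^T$. The law of $Z$ given $Y_S$ is therefore $\mathcal G$-invariant. The probability of selecting $A$ depends on $Z$ only through the invariant $Y_A^T\tilde w$. Hence the law of $Z$ remains invariant after conditioning on $A$.

The reflection $T=T(Z)$ belongs to $\mathcal G$ and satisfies $T(UZ)=UT(Z)U^{-1}$. If $U$ is Haar distributed and independent of $Z$, then

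$$T(Z)Z\overset d=T(UZ)UZ=UT(Z)Z\overset d=UZ\overset d=Z .$$

Apply the map $(Y_A,\theta)\mapsto(Y_A,T(Y_A,\theta)\theta)$ to both ends. Since $T(T(Z)Z)=T(Z)$ and $T^2=I$, we obtain

$$(Y',\theta)\overset d=(Y,T\theta).$$

This proves (a). It also shows that, for every rule,

$$\mathbb E\,\mathcal E(z(Y'))=\mathbb E\,\mathcal E(T^Tz(Y)).\tag{23}$$

The rest of the proof concerns only the clean data.

*3) Sums over $A$.* We let $N\to\infty$ with $L$ and $\varepsilon$ fixed. Below, $O(\cdot)$ bounds hold w.h.p., with constants independent of $L$, $\varepsilon$ and the rule. We write $o(1)$ for a term bounded w.h.p. by a number that is independent of the rule and tends to zero when $\varepsilon\to0$ and then $L\to\infty$.

By (13), $\tilde w=w+O(L^{-1/2})$. Given $\theta$, $B$ and $Y_{B^c}$, the variables $1-y_j^T\tilde w$, $j\in B$, are independent and Gaussian. Their mean and variance are within $O(L^{-1/2})$ of $\sigma\beta$ and $\sigma^2$. By the law of large numbers,

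$$|A|/n=(1-L^{-1/4})(1+O(L^{-1/2}))\,\varepsilon,$$

so the budget is respected w.h.p. By (1) and Lemma 2(a), both $\frac1n\operatorname{Tr}[CM_S^{-1}]$ and $\frac1n\operatorname{Tr}[\bar CM_S^{-1}]$ equal $c/\ell+o(1)$.

Let $f_j$ be $\operatorname{sign}(\tilde\tau_j)$, or $1$, or $y_j^T\tilde w$, and set $v_f=\frac1n\sum_{j\in A}f_jy_j$. These three vectors are $v$, $b-b_S$ and $(M-M_S)\tilde w$. We describe them in two ways.

First, condition on $\theta$, $B$, $A$, $Y_S$ and $Y_A^T\tilde w$. The columns of $Y_A$ are independent and Gaussian, with means

$$\mu+C\tilde w\,\frac{(y_j-\mu)^T\tilde w}{\tilde w^TC\tilde w}$$

and covariance equal to $C$ minus a rank-one matrix. Write $v_f=v_f^0+v_f^1$, where $v_f^0$ is the conditional mean. The law of large numbers gives $v_f^0=O(\varepsilon)$ and $v_f^1=O(\sqrt\varepsilon)$. The covariance of $v_f^1$ has norm $O(1/n)$, while $I-\Pi$ is fixed, bounded and of rank at most two. Thus $(I-\Pi)v_f^1=o_P(1)$. For $v$ itself, using (21),

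$$v^0=\frac\varepsilon{\mathbb E|\tau|}\big((\mathbb E\tau)\mu-(1-q)C\tilde w+o(1)\big),\qquad|\Pi v|^2=\varepsilon\,(c/\ell+o(1)).\tag{24}$$

Second, let $a$ be a bounded vector that depends only on $Y$ and the seed of the rule. Condition on these and on $B$, so that only $A$ is random. Then $a^Tv_f$ has variance at most $n^{-2}\max_jf_j^2\,\|Y^Ta\|^2=o_P(1)$. Hence

$$a^Tv_f=\frac1n\sum_{j\in B}p_jf_j\,y_j^Ta+o_P(1)=O(\varepsilon\sqrt L),\tag{25}$$

by the Cauchy–Schwarz inequality and the bound $\sum_{j\in B}\tilde\tau_j^2f_j^2=O(n/L)$.

Combining the two descriptions gives $a^T\Pi v_f=O(\varepsilon\sqrt L)$. Now $\Pi b=\Pi(b-b_S)$ and $\Pi M\tilde w=\Pi(M-M_S)\tilde w$. By (1), it follows that

$$\Pi\bar\mu,\ \Pi\bar C\tilde w=O(\sqrt\varepsilon),\qquad a^T\Pi\bar\mu,\ a^T\Pi\bar C\tilde w=O(\varepsilon\sqrt L).\tag{26}$$

The objects $A$, $\Pi$ and $\hat v$ are observable. Lemma 2(a) therefore gives

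$$(I-\Pi)(\mu-\bar\mu)=o_P(1),\qquad(I-\Pi)(C-\bar C)\tilde w=o_P(1).\tag{27}$$

*4) The size of the reflection.* Normalize $z=z(Y)$ so that $z^T\bar Cz=\sigma^2$. Put $\Xi_B=(1+\frac Ln\|Y_B^Tz\|^2)^{1/2}$. The average of $\Xi_B^2$ over the $L$ blocks is at most $K$.

Lemma 3(b), applied to the removal of $B$, gives $\sum_{j\in B}(\tilde\tau_j-\tau_j)^2=o(1)\,n/L$. Here we used that soft thresholding is 1-Lipschitz, and that the truncation at $L$ is negligible by the law of large numbers. We evaluate $z^Tv$ by (25), and $z^T(I-\Pi)v$ by (24), (26) and (27). The result is

$$z^T\hat v=\frac{\sqrt{\varepsilon\ell/c}}{\mathbb E|\tau|}\big(\mathcal S_B(z)+o(1)\,\Xi_B\big),\tag{28}$$

where

$$\mathcal S_B(z)=\frac Ln\sum_{j\in B}\tau_jy_j^Tz-(\mathbb E\tau)\,z^T\bar\mu+(1-q)\,z^T\bar Cw=O(\Xi_B).$$

Next, let $e=e(m_t\tilde w/\sigma)$. By (26), (27) and Lemma 2,

$$\Pi g=e+O(\sqrt\varepsilon),\qquad|e|^2=\Big(\varrho+\frac{m_t^2}\ell\Big)\frac c\ell+o(1),\qquad z^T\hat g=O(\varepsilon\sqrt L).\tag{29}$$

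Since $M_S^{-1}\hat v$ is observable, we also have $\langle\hat v,\hat g\rangle=o(1)$. Thus $|\zeta|^2=2+o(1)$, and

$$T^Tz-z=-(1+o(1))\,(z^T\zeta)\,M_S^{-1}\zeta=O(\sqrt{\varepsilon L}).\tag{30}$$

*5) The change in error.* Write $m=m(z)$, $\bar g_z=\bar\mu-(m/\sigma)\bar Cz$ and $e_z=e(mz/\sigma)$. The gradient of $\mathcal E$ at $z$ is $-\sigma^{-1}\phi(m)(\bar g_z+e_z)+o_P(1)$. By (30),

$$\mathcal E(T^Tz)-\mathcal E(z)=(1+o(1))\frac{\phi(m)}\sigma\,(z^T\zeta)\,\langle\bar g_z+e_z,\ \hat v+\hat g\rangle+O(\varepsilon L).\tag{31}$$

By Lemma 2(a) and (29), both $\langle e_z,\hat v\rangle$ and $\langle\bar g_z,\hat g\rangle$ are $o(1)$. By Lemma 2(b),

$$\langle e_z,\hat g\rangle=\sqrt{\frac c\ell}\ \frac{\varrho+m_t^2xy/\ell}{\sqrt{\varrho+m_t^2/\ell}}+o(1).$$

For the remaining term, put $a=M^{-1}\bar g_z$. Then $M_S^{-1}\bar g_z=a+\frac1nM_S^{-1}Y_AY_A^Ta$, so

$$|\langle\bar g_z,\hat v\rangle|\le O(\sqrt{\varepsilon L})+Kn^{-1/2}\|Y_A^Ta\|.$$

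Since $p_j\le K\varepsilon L^2$, the last term has conditional expectation at most $KL\sqrt\varepsilon$. The contribution of $\langle\bar g_z,\hat v\rangle$ to the expectation of (31) is therefore $O(\varepsilon L^{3/2})=o(1)\sqrt\varepsilon$.

Now average (31) over $A$ and $B$, using (28). The quantities $m$, $x$ and $y$ do not depend on $B$, and the errors $o(1)\Xi_B$ average to $o(1)$. Events of vanishing probability are harmless, because $0\le\mathcal E\le1$. Up to $o(1)\sqrt\varepsilon$, the expected change in error is the expectation of

$$\sqrt\varepsilon\ \frac{\phi(m_ty)}{\sigma\,\mathbb E|\tau|}\cdot\frac{\varrho+m_t^2xy/\ell}{\sqrt{\varrho+m_t^2/\ell}}\cdot\mathcal S(z),\tag{32}$$

where $\mathcal S$ is the average of the $\mathcal S_B$. By (22) and (1),

$$\begin{aligned}\mathcal S(z)&=z^T\big(b-Mw-(\mathbb E\tau)\bar\mu+(1-q)\bar Cw\big)\\&=\chi_N\,z^T\bar\mu-(\nu+q-c)\,z^T\bar Cw+o_P(1),\end{aligned}$$

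where the scalar $\chi_N$ does not depend on $z$. To identify it, evaluate $\mathcal S$ at $w$. By (17) and (21),

$$\mathcal S(w)\to\sigma\,\mathbb E[\tau(m_t-\xi+hX)]-\sigma m_t\,\mathbb E\tau+(1-q)\sigma^2=\sigma ht\,\mathbb E|\tau|.$$

We have $z^T\bar\mu=\sigma m_ty$, $z^T\bar Cw=\sigma^2x+o_P(1)$ and $\mathbb E|\tau|=\sigma\,\mathbb E(|\beta+\xi|-t)_+$. It follows that

$$\mathcal S(z)=\sigma ht\,\mathbb E|\tau|\,\big(y+\Lambda_t(y-x)\big)+o_P(1).$$

Thus (32) equals $\sqrt\varepsilon\,\Gamma_tF_t(x,y)+o_P(1)$. In view of (23), choosing $L$ large and then $\varepsilon$ small proves (b). □
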